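# Misfitting subsets of a penalized least squares selection from a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a least squares contrast built on a continuous injective map from a compact parameter set, Guyon and Hardouin showed that overfitting, and underfitting when the penalty is small enough, can occur only if a preliminary estimator is far from its target. We derive both statements in a few lines from one inequality, with no continuity estimate for the minimized contrast. The resulting thresholds are larger than the original ones, and cannot be improved over this class of problems.

**AMS 2000 subject classifications:** Primary 62F12; secondary 62M10, 62M40.

**Keywords and phrases:** penalized least squares, model selection, underfitting, overfitting, basic inequality.

## 1. Introduction

Consider observations whose law depends on an unknown point $\theta_0$ of a compact set $\Theta\subset\mathbb R^m$. We are given a continuous injective map $\gamma:\Theta\to\mathbb R^K$ and an estimator $T_n$ of $\gamma_0=\gamma(\theta_0)$, for instance a vector of empirical moments. With $\|\cdot\|$ the Euclidean norm, the least squares contrast is
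$$U_n(\theta)=\|T_n-\gamma(\theta)\|^2 .$$

Each subset $P$ of $M=\{1,\dots,m\}$, of cardinality $p$, defines a model $\Theta_P=\{\theta\in\Theta:\theta_i=0\text{ for all }i\notin P\}$. The aim is to recover $P_0=\{i:\theta_{0,i}\ne0\}$, of cardinality $p_0$. Given a penalization rate $c_n\ge0$, put $\lambda_n=c_n/n$ and choose
$$\widehat\theta_P\in\arg\min_{\theta\in\Theta_P}U_n(\theta),\qquad 
\widehat P_n\in\arg\min_{P\subseteq M}\big\{U_n(\widehat\theta_P)+\lambda_n p\big\}. \tag{1.1}$$
Empty models are discarded and ties are broken arbitrarily. The event $\{\widehat P_n\ne P_0\}$ splits into the underfitting and overfitting subsets
$$M_n^-=\{\widehat P_n\not\supseteq P_0\},\qquad M_n^+=\{\widehat P_n\supsetneq P_0\}. \tag{1.2}$$

Criteria of this form go back to Akaike [1] and Schwarz [7]. Non-asymptotic descriptions of the subsets (1.2) were obtained by Guyon and Yao [5]. For the least squares contrast, Guyon and Hardouin ([4], Theorem 2.1) placed $M_n^+$, and $M_n^-$ when $\lambda_n$ is small enough, inside events on which $\|T_n-\gamma_0\|$ exceeds a positive threshold. Theirs is the only earlier proof of this theorem that we know of; all comparisons below are with the 2011 preprint.

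That proof splits the difference of two minimized contrasts into three terms. For underfitting, it establishes a local Lipschitz bound for the squared distance to each $\gamma(\Theta_P)$. The Lipschitz constant involves $\|T_n\|$, which must then be removed by a further decomposition of events. We need none of these steps: we compare the selected point directly with $\theta_0$, and read both conclusions from the same inequality.

The comparison itself is classical. It is the "basic inequality" from which risk bounds for penalized estimators usually start ([2], [3]). Its ingredients, the triangle inequality and $U_n(\widehat\theta_{P_0})\le U_n(\theta_0)$, are also present in [4], and our overfitting step is a shortened form of the one given there. The main simplification concerns underfitting. In linear regression, support recovery by global penalized minimizers is studied in [8], and a condition analogous to our $\lambda_np_0<\Delta$ appears in [6]. No result of these works is used in the proof.

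Section 2 contains the proof, the resulting theorem, and comments on its constants. Section 3 illustrates it on Gaussian covariance and variogram mixtures.

## 2. Localization of the two misfitting subsets

### 2.1. Comparison with the true parameter

Let $\widehat p_n$ be the cardinality of $\widehat P_n$, and set
$$\widehat\theta_n=\widehat\theta_{\widehat P_n},\qquad e_n=\|T_n-\gamma_0\|,\qquad d_n=\|\gamma(\widehat\theta_n)-\gamma_0\| .$$
The triangle inequality gives $(d_n-e_n)^2\le U_n(\widehat\theta_n)$. Since $\theta_0\in\Theta_{P_0}$, (1.1) gives $U_n(\widehat\theta_n)+\lambda_n\widehat p_n\le U_n(\theta_0)+\lambda_np_0$. Hence
$$(d_n-e_n)^2+\lambda_n\widehat p_n\ \le\ e_n^2+\lambda_np_0 . \tag{2.1}$$

### 2.2. Underfitting

Define
$$\Delta=\inf\big\{\|\gamma(\theta)-\gamma_0\|^2:\ \theta\in\Theta_P,\ P\not\supseteq P_0\big\}. \tag{2.2}$$
The infimum is over a compact set that does not contain $\theta_0$, so $\Delta>0$ by continuity and injectivity. If that set is empty, so is $M_n^-$; we leave this trivial case aside.

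On $M_n^-$ we have $d_n\ge\sqrt\Delta$. Expand the square in (2.1), drop $\lambda_n\widehat p_n$ and divide by $d_n$:
$$2e_n\ \ge\ d_n-\frac{\lambda_np_0}{d_n}\ \ge\ \sqrt\Delta-\frac{\lambda_np_0}{\sqrt\Delta}.$$

### 2.3. Overfitting

On $M_n^+$ we have $\widehat p_n\ge p_0+1$, so (2.1) gives $e_n^2\ge\lambda_n$.

### 2.4. The resulting description

We have proved the following.

**Theorem 2.1.** *Let $\Theta\subset\mathbb R^m$ be compact, $\theta_0\in\Theta$, $\gamma:\Theta\to\mathbb R^K$ continuous and injective, and $c_n\ge 0$. For every choice of minimizers in (1.1):*

*(i) Underfitting. The constant $\Delta$ of (2.2) is positive. If $\Delta=\infty$, then $M_n^-$ is empty. Otherwise*
$$M_n^-\subseteq\{\|T_n-\gamma_0\|\ge\delta_n\},\qquad \delta_n=\frac{\Delta-p_0\,c_n/n}{2\sqrt\Delta}. \tag{2.3}$$
*The threshold $\delta_n$ is positive when $c_n/n<\Delta/p_0$, and in particular when $c_n/n<\Delta/m$.*

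*(ii) Overfitting. With no further condition on $c_n$,*
$$M_n^+\subseteq\Big\{\|T_n-\gamma_0\|\ge\sqrt{c_n/n}\Big\}. \tag{2.4}$$

**Comments.**

1. *Theorem 2.1 contains the theorem of [4], including its constants.* The overfitting threshold there is $\sqrt{c_n/(2n)}$. The underfitting threshold, obtained for $\lambda_n<\Delta/m$, is
$$\delta_0^*=\min\Big\{\delta_0,\ \frac{\delta_0}{\|\gamma_0\|+\delta_0+3r}\Big\},\qquad \delta_0=\frac{\Delta-m\lambda_n}{2},\qquad r=\max_{\theta\in\Theta}\|\gamma(\theta)\|.$$
Since $p_0\le m$ and $\sqrt\Delta\le\|\gamma_0\|+r$, we have $\delta_n\ge\delta_0/\sqrt\Delta>\delta_0^*$. Nothing is lost by assuming $c_n\ge0$: a negative rate always selects $M$, so that $M_n^-$ is empty, and the overfitting threshold is then undefined.

2. *For $\lambda_n>0$, neither threshold can be raised over the class of problems considered.* In both examples below, $K=m$ and $\gamma$ is the identity.

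   For (2.4), take $t>\sqrt{\lambda_n}$, $\Theta=[-t,t]$, $\theta_0=0$ and $T_n=t$. The criterion equals $t^2$ at $P_0=\emptyset$ and $\lambda_n$ at $\{1\}$. Overfitting thus occurs with $e_n=t$.

   For (2.3), fix $\Delta>0$, $p_0\geq1$ and $t>\max(\delta_n,0)$. Take $m=p_0$ and a vector $\theta_0$ of norm $a=\sqrt\Delta$ with no zero coordinate. Let $\Theta$ consist of $0$ and the closed ball with centre $\theta_0$ and radius $\varepsilon<\min(t,\min_i|\theta_{0,i}|)$. The constant (2.2) is then $\Delta$. For $T_n=(1-t/a)\theta_0$ we have $e_n=t$, and the criterion equals
$$(a-t)^2\ \text{ at }\emptyset,\qquad \min\{(a-t)^2,(t-\varepsilon)^2\}+\lambda_np_0\ \text{ at }P_0=M .$$
The condition $t>\delta_n$ reads $(a-t)^2<t^2+\lambda_np_0$. For small $\varepsilon$ the first value is therefore strictly smaller than the second, and underfitting occurs. In particular, if $\lambda_np_0\ge\Delta$, no positive threshold depending only on $(\Delta,p_0,\lambda_n)$ is valid.

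3. The proof works for any norm, and does not require $\theta_0$ to be interior to $\Theta$. For the contrast $\sqrt{U_n}$, also considered in [4], inequality (2.1) becomes $|d_n-e_n|+\lambda_n\widehat p_n\le e_n+\lambda_np_0$. It yields $M_n^-\subseteq\{2e_n\ge\sqrt\Delta-\lambda_np_0\}$ and $M_n^+\subseteq\{e_n\ge\lambda_n\}$.

## 3. Applications

Suppose that $\widehat P_n$ is chosen measurably and that $0<\lambda_n\to0$. If $\Delta<\infty$, then $\delta_n\to\sqrt\Delta/2$, so $\delta_n\ge\sqrt{\lambda_n}$ for large $n$. Whether or not $\Delta$ is finite, Theorem 2.1 and Markov's inequality give, for large $n$,
$$\mathbb P(\widehat P_n\ne P_0)\le \mathbb P(e_n^2\ge\lambda_n)\le E[e_n^2]/\lambda_n . \tag{3.1}$$

We apply this to simple Gaussian versions of the examples of [4]. In both, $\Theta=[0,R]^m$ and $\gamma(\theta)=\big(\sum_i\theta_if_i(h_k)\big)_{k\le K}$, where the components $f_i$ are known and the lags $h_k$ are fixed. The $m$ vectors $(f_i(h_k))_{k\le K}$ are assumed linearly independent, which makes $\gamma$ injective.

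### 3.1. Components of a covariance

Let $(X_j)_{j\in\mathbb Z}$ be a centred stationary Gaussian series with covariance $C=\sum_i\theta_{0,i}f_i$, and assume $S=\sum_{u\in\mathbb Z}C(u)^2<\infty$. For lags $0\le h_k\le H<n$, let $T_n$ have coordinates $(n-h_k)^{-1}\sum_{j\le n-h_k}X_jX_{j+h_k}$. This estimator is unbiased, and
$$\operatorname{Cov}(X_0X_h,\,X_uX_{u+h})=C(u)^2+C(u+h)\,C(u-h).$$
By the Cauchy–Schwarz inequality, the absolute values of these covariances sum over $u$ to at most $2S$. Hence $E[e_n^2]\le 2KS/(n-H)$. If $c_n\to\infty$ and $c_n=o(n)$, then (3.1) shows that $P_0$ is missed with probability $O(1/c_n)$.

### 3.2. Components of a variogram

Let $(X_s)_{s\in\mathbb Z^q}$ be a Gaussian field with centred stationary increments and semivariogram $\sum_i\theta_{0,i}f_i$. Write $R_k$ for the covariance function of $s\mapsto X_{s+h_k}-X_s$, and assume $S'=\sum_k\sum_uR_k(u)^2<\infty$. When these increments are observed for $s$ in a finite set $D_n$, let $T_n$ have coordinates $(2|D_n|)^{-1}\sum_{s\in D_n}(X_{s+h_k}-X_s)^2$. It is again unbiased, and
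$$E[e_n^2]=\frac1{2|D_n|^2}\sum_{k}\sum_{s,s'\in D_n}R_k(s-s')^2\le\frac{S'}{2|D_n|}.$$
By (3.1), $\mathbb P(\widehat P_n=P_0)\to1$ whenever $\lambda_n\to0$ and $|D_n|\lambda_n\to\infty$.
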